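# Geometric Separation using Sparsity Equivalent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points and curves can be separated by $\ell_1$ minimization over wavelets and curvelets. This result was carried over to shearlets by way of sparsity equivalence, that is, finiteness of all $p$-norms of the cross-Grammian matrix. We ask whether sparsity equivalence by itself preserves separation, among Parseval frames whose elements live in dyadic frequency bands.

It does not. Passing all curvelets through one radial all-pass filter gives an equivalent frame whose relative error stays bounded below on every unit circle.

Yet it does so almost always. If the curvature of a smooth simple closed curve has only simple zeros, then every equivalent dictionary separates points from almost every translated and dilated copy of the curve, with error $O(2^{-Nj})$ at scale $j$ for all $N$. The exceptional copies have Hausdorff dimension at most $2.9$ in the three-dimensional parameter space. For any other smooth simple closed curve, some equivalent dictionary has absolute error bounded below at all fine scales on an open set of copies.

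## 1. Introduction

An astronomer who wants to split an image into clusters and filaments must first choose a frame for each. Many directional frames are available, and those that sparsify the same objects are commonly regarded as interchangeable. For sparse approximation this is justified. Separation, however, also depends on how the two frames interact. We study how much of this interaction is determined by sparsity alone.

### 1.1 Sparsity and Transference

Donoho and Kutyniok [1, 2] proved asymptotic separation for radial wavelets and curvelets. In [1] they passed to orthonormal wavelets and shearlets, using that the cross-Grammian $A$ of curvelets and shearlets satisfies

$$\|A\|_p^p=\max\Big(\sup_i\sum_k|A_{ik}|^p,\ \sup_k\sum_i|A_{ik}|^p\Big)<\infty,\qquad 0<p\le1 .$$

Kutyniok [3] developed this *sparsity equivalence* into a framework for transferring results between frames, with separation as one application. Grohs and Kutyniok [4] verified it for parabolic molecules. Further separation theorems treat three-dimensional data [5] and $\alpha$-shearlets [6].

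All these systems are localized in phase space. The $p$-norm records less: it bounds the number of large entries in a row or column and ignores where they are. To our knowledge, it has not been asked whether this weaker information suffices for separation.

### 1.2 The Model Problem

Throughout, $\Gamma\subset\mathbf R^2$ is a simple closed $C^\infty$ curve with unit-speed parametrization $\tau$. A *placement* is a pair $g=(b,r)\in\mathbf R^2\times(0,\infty)$. We put $\tau_g=b+r\tau$ and $\Gamma_g=b+r\Gamma$. The image is $\mathcal P+\mathcal C$, where

$$\mathcal P=\sum_{i=1}^{P}|x-x_i|^{-3/2},\qquad \mathcal C=\text{arc length on }\Gamma_g .$$

Let $\hat F_j(\xi)=W(2^{-j}|\xi|)$ be the subband filters of [2], with $W\ge0$ smooth and supported in $[1/2,2]$. The pieces $\mathcal P_j=F_j*\mathcal P$ and $\mathcal C_j=F_j*\mathcal C$ both have $L^2$ norm comparable to $2^{j/2}$.

Given Parseval frames $\Psi_1,\Psi_2$ of complex $L^2(\mathbf R^2)$, we solve

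$$(\mathrm{SEP})\qquad \min\ \|\Psi_1^TS_1\|_1+\|\Psi_2^TS_2\|_1\quad\text{subject to}\quad S_1+S_2=\mathcal P_j+\mathcal C_j .$$

The absolute error is $E_j=\|S_1^\star-\mathcal P_j\|_2=\|S_2^\star-\mathcal C_j\|_2$. Our statements hold for every choice of minimizers. Asymptotic separation in the sense of [1] means that the relative error $2^{-j/2}E_j$ tends to zero.

### 1.3 Equivalent Dictionaries

Let $\Phi_1=(\psi_\lambda)$ and $\Phi_2=(\gamma_\mu)$ be the Parseval frames of radial wavelets and curvelets.

**Definition 1.** A Parseval frame $\Psi$ is *equivalent* to $\Phi_i$ if

- their cross-Grammian has finite $p$-norm for all $0<p\le1$, and
- there is $B$ such that each element of $\Psi$ has Fourier support in some band $\{R\le1+|\xi|\le BR\}$.

An *equivalent dictionary* is a pair $(\Psi_1,\Psi_2)$ with $\Psi_i$ equivalent to $\Phi_i$.

The second condition says that $\Psi$ has scaling subbands, as all four frames in [1] do. The first implies $\|\Psi^Tf\|_p\asymp\|\Phi_i^Tf\|_p$ for $0<p\le1$.

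### 1.4 Outline

Section 2 collects three Hilbert space estimates, including a two-step version of cluster coherence.

Section 3 proves that every equivalent dictionary succeeds at almost every placement, provided the curvature of $\Gamma$ has only simple zeros (Theorem 1). Random supports are a familiar way to improve on coherence bounds [8]. Here only three real parameters are free, and they determine a cluster of about $2^{j/2}$ coefficients.

Section 4 shows that none of the qualifications "almost", "dilated" and "simple zeros" can be dropped from this theorem (Theorems 2 and 3). These examples do not contradict the shearlet theorem of [1], since shearlets are localized in phase space.

## 2. Success and Failure in Hilbert Space

Let $\Psi_1,\Psi_2$ be Parseval frames and let $S_1^0,S_2^0$ be the true components. Problem (SEP) minimizes

$$J(h)=\|\Psi_1^T(S_1^0-h)\|_1+\|\Psi_2^T(S_2^0+h)\|_1 ,$$

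and a minimizer $h^\star$ is the separation error. We assume $J(0)<\infty$.

### 2.1 Two-Step Cluster Coherence

**Proposition 1** ([2, Proposition 2.1]). *Suppose that index sets $\mathcal S_1,\mathcal S_2$ satisfy $\sum_i\|1_{\mathcal S_i^c}\Psi_i^TS_i^0\|_1\le\Delta$, and that for some $\kappa<1/2$,*

$$\sum_i\|1_{\mathcal S_i}\Psi_i^Th\|_1\le\kappa\sum_i\|\Psi_i^Th\|_1\quad\text{for all }h .$$

*Then $\|h^\star\|_2\le2\Delta/(1-2\kappa)$.*

In [1, 2], $\kappa$ is bounded by cluster coherence. This requires every wavelet to interact weakly with the curvelet cluster. We allow exceptional wavelets, as long as they in turn interact weakly with each single curvelet.

**Definition 2.** For Parseval frames $\Phi_1=(\psi_\lambda)$, $\Phi_2=(\gamma_\mu)$ and a finite set $T$ of indices of $\Phi_2$, let $w(\lambda)=\sum_{\mu\in T}|\langle\psi_\lambda,\gamma_\mu\rangle|$. The *two-step cluster coherence* is

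$$\operatorname{coh}_2(T)=\inf_{\mathcal R}\ \max\Big(\sup_{\lambda\notin\mathcal R}w(\lambda),\ \sup_\nu\sum_{\lambda\in\mathcal R}w(\lambda)|\langle\psi_\lambda,\gamma_\nu\rangle|\Big),$$

where $\mathcal R$ ranges over sets of indices of $\Phi_1$.

The choice $\mathcal R=\emptyset$ gives ordinary cluster coherence.

**Proposition 2.** $\|1_T\Phi_2^Th\|_1\le\operatorname{coh}_2(T)\,(\|\Phi_1^Th\|_1+\|\Phi_2^Th\|_1)$.

*Proof.* Expanding $h$ in $\Phi_1$ bounds the left side by $\sum_\lambda w(\lambda)|\langle h,\psi_\lambda\rangle|$. In the terms with $\lambda\in\mathcal R$, insert $|\langle h,\psi_\lambda\rangle|\le\sum_\nu|\langle h,\gamma_\nu\rangle||\langle\gamma_\nu,\psi_\lambda\rangle|$. ∎

### 2.2 A Cheap Competitor Forces an Error

**Proposition 3.** *Let $a$ be the concatenation of $\Psi_1^TS_1^0$ and $\Psi_2^TS_2^0$. If $J(0)-J(h)\ge G>0$ for some $h$, then every minimizer obeys $G^2\le\sqrt2\,\|a\|_{2/3}\|h^\star\|_2$.*

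*Proof.* Let $v$ be the concatenation of $-\Psi_1^Th^\star$ and $\Psi_2^Th^\star$. By Hölder's inequality,

$$G\le\|a\|_1-\|a+v\|_1\le\sum_i\min(|a_i|,|v_i|)\le\sum_i|a_iv_i|^{1/2}\le\|a\|_{2/3}^{1/2}\|v\|_2^{1/2}.\qquad∎$$

## 3. Separation at Almost Every Placement

From now on $j$ is large and

$$M=2^{j/2},\qquad\delta=2^{-j}=M^{-2}.$$

Constants in $\lesssim$ do not depend on $j$. They may depend on the dictionary, the image and auxiliary exponents, and are locally uniform in $g$.

### 3.1 Coefficient Estimates

At scale $j$, the wavelet centres $x_\lambda$ form a lattice of spacing $\asymp\delta$. A curvelet has one of $\asymp M$ equispaced unit normals $e_\mu$. Its centre $x_\mu$ lies in a lattice with spacings $\asymp\delta$ along $e_\mu$ and $\asymp M^{-1}$ along $e_\mu^\perp$. Its Fourier transform is $M^{-3/2}e^{-ix_\mu\cdot\xi}$ times a window on a wedge of size about $M^2\times M$, uniformly smooth after rescaling. Real curvelets use two opposite wedges, which we treat separately.

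Put

$$|x|_\mu=M^2|e_\mu\cdot(x-x_\mu)|+M|e_\mu^\perp\cdot(x-x_\mu)| .$$

For curvelets of scale $j+O(1)$ and every $N$, smoothness of the windows gives

$$|\gamma_\mu(x)|+\delta|\nabla\gamma_\mu(x)|\lesssim M^{3/2}(1+|x|_\mu)^{-N},\qquad|\langle\psi_\lambda,\gamma_\mu\rangle|\lesssim M^{-1/2}(1+|x_\lambda|_\mu)^{-N}.\tag{1}$$

The first bound also holds for $F_j*\gamma_\mu$. The inner product vanishes if the two scales differ by more than one.

We also use the following sampling bound.

**(S)** Fix a wedge of scale $j+O(1)$. Multiply $\hat f$ by its window and by any linear phase, and rescale the wedge to unit size. Call the result $\tilde f$. The coefficients of $f$ belonging to this wedge have $\ell_1$ norm $\lesssim M^{3/2}\|\tilde f\|_{C^2}$ and $\ell_p$ norm $\lesssim M^{3/2}\|\tilde f\|_{C^{k(p)}}$.

Indeed, up to a factor $\asymp M^{3/2}$, these coefficients sample the inverse Fourier transform of $\tilde f$ on a translated lattice of spacing $\asymp1$. The $\ell_1$ bound follows from Cauchy–Schwarz and Parseval, and the $\ell_p$ bound from integration by parts.

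The same holds for wavelets, with $M^2$ in place of $M^{3/2}$. In particular, each $\Phi_i$ is equivalent to itself. Since $|x|^{-3/2}$ has Fourier transform $c|\xi|^{-1/2}$, we also get

$$\|\Phi_1^T\mathcal P_j\|_p\lesssim M,\qquad0<p\le1.\tag{2}$$

Let $\Sigma$ be a grid of curve parameters with spacing $\asymp M^{-1}$, and define

$$d_g(\mu,s)=|\tau_g(s)|_\mu+M|e_\mu\cdot\tau'(s)| .$$

The next estimate is of a standard kind; compare [2].

**Lemma 1.** *For every $N$, $|\langle\mathcal C_j,\gamma_\mu\rangle|\lesssim M^{1/2}\sum_{s\in\Sigma}(1+d_g(\mu,s))^{-N}$. The same holds, uniformly, for arc length on straight lines.*

*Proof.* Only scales within one of $j$ contribute. Use the coordinates $y=(M^2e_\mu\cdot(x-x_\mu),\,Me_\mu^\perp\cdot(x-x_\mu))$. Then $F_j*\gamma_\mu=M^{3/2}V(y)$, where $V$ ranges over a bounded set of Schwartz functions and $\hat V$ is supported in $\{|\zeta_1|\asymp1,\ |\zeta_2|\lesssim1\}$.

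Split the integral over the curve by a smooth partition of unity adapted to $\Sigma$. On the piece at $s$, write the parameter as $s+u/M$. The curve becomes

$$y(u)=y(0)+(Au,0)+O(1),\qquad A=rM\,e_\mu\cdot\tau'(s),$$

where the remainder has bounded derivatives of every order.

Fourier inversion and integration by parts in $u$ bound the contribution of this piece by $CM^{1/2}(1+|A|)^{-N}$. When $|y(0)|\ge C(1+|A|)$, the decay of $V$ bounds it by $CM^{1/2}|y(0)|^{-N}$. Together these give the claim. ∎

For fixed $s$ and $t\ge1$, there are $O(t^3)$ curvelets of these scales with $d_g(\mu,s)\le t$. For fixed $\mu$, there are $O(t)$ such $s$. Hence

$$\|\Phi_2^T\mathcal C_j\|_p\lesssim M^{1/2+1/p}\quad(0<p\le1),\qquad\|\Phi_2^T\mathcal C_j\|_\infty\lesssim M^{1/2}.\tag{3}$$

Fix $0<\eta\le1/100$, let $\varepsilon>0$ be sufficiently small compared with $\eta$, and put $L=M^\varepsilon$. We write $X\lessapprox Y$ if $X\lesssim L^CY$ with an absolute exponent $C$.

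Let $K(g,t)$ be the set of curvelets of scale within one of $j$ that satisfy $\min_{s\in\Sigma}d_g(\mu,s)\le t$. Then, for every $N$,

$$|K(g,2L)|\lesssim ML^3,\qquad\|1_{K(g,L)^c}\Phi_2^T\mathcal C_j\|_1\lesssim M^{-N}.\tag{4}$$

### 3.2 Thin Clusters

Call a wavelet or curvelet *active* if its scale is within $j_0$ of $j$, for a fixed constant $j_0$. Define the box $B_\mu=\{x:|x|_\mu\le L\}$. Let $\theta(\mu,\nu)\in[0,\pi/2]$ be the angle between the lines spanned by $e_\mu$ and $e_\nu$.

Put $\alpha_0=M^{-2/5}$, and let $\alpha$ range over the numbers $2^k\alpha_0\le4$ with $k\ge0$. For active $\nu$ and $x\in\mathbf R^2$, we define two sets of active curvelets:

- the *fan* $Q(\nu,\alpha)=\{\mu:\ \theta(\mu,\nu)\le\alpha,\ B_\mu\cap B_\nu\ne\emptyset\}$;
- the *pencil* $\Pi(x,\nu)=\{\mu:\ \theta(\mu,\nu)\le\alpha_0,\ x\in B_\mu\}$.

A set $T$ of curvelets is *thin* if, for all fans and pencils,

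$$|T\cap Q(\nu,\alpha)|\le\alpha M^{1-\eta},\qquad|T\cap\Pi(x,\nu)|\le M^{1/2-\eta}.\tag{5}$$

**Lemma 2.** *If $T$ is thin, $|T|\le M^2$, and its scales are within $j_0-2$ of $j$, then $\operatorname{coh}_2(T)\lessapprox M^{-\eta}$.*

*Proof.* Only active $\lambda$ and $\nu$ contribute. Let $n(\lambda)=\#\{\mu\in T:x_\lambda\in B_\mu\}$. By (1),

$$w(\lambda)\lesssim M^{-1/2}n(\lambda)+M^{-10}.$$

Take $\mathcal R=\{\lambda:n(\lambda)>2M^{1/2-\eta}\}$. Then $w\lesssim M^{-\eta}$ outside $\mathcal R$.

Now fix $\nu$. By (1), the wavelets with $x_\lambda\notin B_\nu$ contribute $O(M^{-10})$ to the sum in Definition 2. If $\lambda\in\mathcal R$, the pencil condition shows that at least half of the curvelets counted by $n(\lambda)$ have $\theta(\mu,\nu)>\alpha_0$. Therefore

$$\sum_{\lambda\in\mathcal R}w(\lambda)|\langle\psi_\lambda,\gamma_\nu\rangle|\lesssim M^{-10}+M^{-1}\sum_{\substack{\mu\in T\\ \theta(\mu,\nu)>\alpha_0}}\#\{\lambda:x_\lambda\in B_\mu\cap B_\nu\}.$$

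If $\alpha/2<\theta(\mu,\nu)\le\alpha$, then $B_\mu\cap B_\nu$ lies in a rectangle of size $O(L\delta)\times O(L\delta/\alpha)$. It thus contains $\lessapprox\alpha^{-1}$ wavelet centres. By the fan condition, each of the $O(\log M)$ values of $\alpha$ contributes $\lessapprox M^{-1}\cdot\alpha M^{1-\eta}\cdot\alpha^{-1}=M^{-\eta}$. ∎

### 3.3 Three Points Determine a Placement

An equivalent frame can couple the curvelets along $\Gamma_g$ to curvelets anywhere in the plane. We therefore need an estimate that sees only the combinatorics of the coupling. It comes from counting triples, a device used for families of circles by Kolasa and Wolff [9].

**Lemma 3.** *Suppose that the curvature of $\Gamma$ has only simple zeros, and let $\Omega$ be a compact set of placements. Let $\mathcal H$ be a set of ordered triples of curvelets, in which each curvelet is the first entry of at most $D$ triples. Let $R\ge M^{1/4}$. Then the set of $g\in\Omega$ for which $K(g,2L)$ has a subset $A$ with $|A|\ge R$ and $A^3\subset\mathcal H$ has Lebesgue measure*

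$$\lessapprox\frac{MD}{R^6}\Big(1+\frac M{R^2}\Big).$$

*Proof.* By (4) we may assume $R\lesssim ML^3$. Put $\rho=R/(ML^5)$, so that $L/M\ll\rho\ll1$.

Remove the parameters within $\rho$ of a zero of the curvature. Since the zeros are simple, the rest can be covered by $O(\log M)$ intervals $I$ with the following properties. The length $\ell$ of $I$ is $\gtrsim\rho$. On the doubled interval $2I$, the curvature has modulus $\asymp\ell$ and the tangent turns by less than $1/10$.

Say that $g$ *realizes* $(\mu_1,\mu_2,\mu_3)$ on $I$ if there are $s_1,s_2,s_3\in I\cap\Sigma$, pairwise at least $\rho$ apart, with $d_g(\mu_i,s_i)\le2L$.

*Step 1: a placement in our set realizes many triples.* Assign to each $\mu\in A$ a parameter $s\in\Sigma$ with $d_g(\mu,s)\le2L$. An interval of length $2\rho$ receives $O(\rho ML^3)=O(R/L^2)$ elements. In particular, few elements are assigned to removed parameters, and some $I$ receives at least $R/L$. It follows that $g$ realizes at least $(R/L)^3/2$ triples of $\mathcal H$ on this $I$.

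*Step 2: a fixed triple is rarely realized.* Choose orthonormal coordinates in which the interior of the arc $\tau(2I)$ is a graph $y=Y(t)$, with $|Y'|\le1$ and $|Y''|\asymp\ell$. The placed arc is the graph of

$$Y_g(t)=b_2+rY\big((t-b_1)/r\big).$$

Write $x_{\mu_i}=(t_i,y_i)$, and suppose that $g\in\Omega$ realizes the triple. Then $x_{\mu_i}$ is within $O(L/M)$ of $\tau_g(s_i)$, and within $O(L^2\delta)$ of the tangent line there. Thus the $t_i$ lie in the domain of $Y_g$, they are pairwise $\gtrsim\rho$ apart, and

$$|Y_g(t_i)-y_i|\lesssim L^2\delta.\tag{6}$$

Consider $\Theta(g)=(Y_g(t_i))_{i=1}^3$ on the open set where it is defined. This map is injective. Indeed, if $\Theta(g)=\Theta(g')$, Rolle's theorem gives two points at which $Y_g'=Y_{g'}'$. Since $Y'$ is injective, $(t-b_1)/r=(t-b_1')/r'$ at both points. Hence $(b_1,r)=(b_1',r')$, and then $b_2=b_2'$.

With $u_i=(t_i-b_1)/r$, the rows of the Jacobian matrix of $\Theta$ are

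$$\big(-Y'(u_i),\ 1,\ Y(u_i)-u_iY'(u_i)\big).$$

As a function of the slope $Y'(u)$, the last entry has second derivative $-1/Y''(u)$. The mean value theorem for second divided differences gives, for $g\in\Omega$,

$$|\det\Theta'(g)|\asymp\ell^{-1}\prod_{i<k}|Y'(u_i)-Y'(u_k)|\gtrsim\ell^2\rho^3 .$$

By (6) and a change of variables, the placements in $\Omega$ that realize the triple on $I$ have measure $\lessapprox\delta^3\ell^{-2}\rho^{-3}$.

*Step 3: summation.* The first entry of a triple realized on $I$ has its centre in a fixed bounded set. Its normal lies within $O(\ell^2+L/M)$ of a fixed direction. This leaves $\lessapprox M^3(\ell^2M+1)$ choices. The integral over $\Omega$ of the number of triples of $\mathcal H$ realized on $I$ is therefore

$$\lessapprox DM^3(\ell^2M+1)\frac{\delta^3}{\ell^2\rho^3}\lessapprox\frac{MD}{R^3}\Big(1+\frac M{R^2}\Big).$$

Apply Markov's inequality with Step 1, and sum over $I$. ∎

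### 3.4 Transference

**Theorem 1.** ASYMPTOTIC SEPARATION AT ALMOST EVERY PLACEMENT. *Suppose that the curvature of $\Gamma$ has only simple zeros, or none. For every equivalent dictionary there is a set $X$ of placements, of Hausdorff dimension at most $29/10$, such that for all $g\notin X$, all $\mathcal P$ and all $N$,*

$$E_j=O(2^{-Nj}),\qquad j\to\infty .$$

*Proof.* Fix $N\ge2$ and a compact set $\Omega$ of placements.

*Step 1: the clusters.* Call an element $\phi$ of $\Psi_2$ and a curvelet $\gamma_\mu$ *linked* if $|\langle\phi,\gamma_\mu\rangle|\ge M^{-2N}$. The Grammian bound with $p=\varepsilon/(2N)$ shows that every element of either frame has $O(L)$ links. The bound with $p=1/2$ shows that the unlinked entries of any row or column have $\ell_1$ norm $O(M^{-N})$.

Let $\mathcal S_2$ consist of the elements linked to a member of $K(g,L)$. Let $T(g)$ consist of the curvelets linked to a member of $\mathcal S_2$. Then $|T(g)|\lessapprox M$. By the band condition in Definition 1, we can fix $j_0$ so that the scales in $T(g)$ are within $j_0-2$ of $j$.

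Expanding in curvelets and using (3) and (4), we obtain

$$\|1_{\mathcal S_2^c}\Psi_2^T\mathcal C_j\|_1\lesssim M^{3/2-N},\qquad\|1_{\mathcal S_2}\Psi_2^Th\|_1\lesssim\|1_{T(g)}\Phi_2^Th\|_1+M^{-N}\|\Phi_2^Th\|_1 .$$

Let $\mathcal S_1$ consist of the elements $\phi$ of $\Psi_1$ with $|\langle\mathcal P_j,\phi\rangle|\ge M^{-2N}$. Estimate (2) holds also for $\Psi_1$. Using it with small $p$ and with $p=1/2$ gives

$$|\mathcal S_1|\lesssim L,\qquad\|1_{\mathcal S_1^c}\Psi_1^T\mathcal P_j\|_1\lesssim M^{1/2-N}.$$

Each $\phi\in\mathcal S_1$ is a combination of wavelets of scale $j+O(1)$, with coefficients bounded in $\ell_1$. By (1), $|\langle\phi,\gamma_\nu\rangle|\lesssim M^{-1/2}$ for all $\nu$. Hence

$$\|1_{\mathcal S_1}\Psi_1^Th\|_1\lessapprox M^{-1/2}\|\Phi_2^Th\|_1 .$$

Recall that $\|\Phi_i^Th\|_1\asymp\|\Psi_i^Th\|_1$. If $T(g)$ is thin, Proposition 2 and Lemma 2 show that Proposition 1 applies with $\kappa\lessapprox M^{-\eta}$, which tends to zero. We conclude that, for every $\mathcal P$ and all large $j$,

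$$T(g)\text{ thin}\quad\Longrightarrow\quad E_j\lesssim M^{3/2-N}.\tag{7}$$

*Step 2: counting triples in fans and pencils.* Fix an active curvelet $\mu$.

Suppose that $\mu$ and $\mu'$ lie in a common fan of aperture $\alpha$. Then

$$\theta(\mu,\mu')\le2\alpha,\qquad|x_{\mu'}-x_\mu|\lesssim L/M,\qquad|e_{\mu'}\cdot(x_{\mu'}-x_\mu)|\lesssim L\alpha/M .$$

This leaves $O(\alpha M)$ directions for $\mu'$, and $\lessapprox\alpha M$ centres for each direction. So $\mu$ is the first entry of $\lessapprox(\alpha M)^4$ triples that lie in a common fan of aperture $\alpha$.

If $\mu\in\Pi(x,\nu)$, then $x\in B_\mu$. Cut $B_\mu$ into $O(\alpha_0M)$ pieces of length $L\delta/\alpha_0$. Each piece has width $O(L\delta)$ in every direction within $2\alpha_0$ of $e_\mu$. It therefore meets $\lessapprox1$ boxes per such direction, and $\lessapprox\alpha_0M$ in total. Choosing the piece that contains $x$, and then two more curvelets, shows that $\mu$ is the first entry of $\lessapprox(\alpha_0M)^3$ triples that lie in a common pencil.

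*Step 3: thinness rarely fails.* Call two curvelets *related* if they are linked to a common element of $\Psi_2$. Each curvelet has $O(L^2)$ relatives, and the relation does not depend on $g$.

Suppose that a fan or pencil contains more than $R_0$ elements of $T(g)$, where $R_0$ is the corresponding bound in (5). Let $A$ be the set of members of $K(g,L)$ that have a relative in it. Then $|A|\gtrsim R_0/L^2$.

Let $\mathcal H$ consist of all triples whose entries have relatives in some common fan of that aperture, or in some common pencil, respectively. Then $A^3\subset\mathcal H$, and $\mathcal H$ does not depend on $g$. By Step 2, Lemma 3 applies with $D\lessapprox(\alpha M)^4$ or $D\lessapprox(\alpha_0M)^3$. Since $\alpha M\ge\alpha_0M=M^{3/5}$, the measures it gives are

$$\text{fans:}\quad\lessapprox\frac{M(\alpha M)^4}{(\alpha M^{1-\eta})^6}\le M^{-1/5+6\eta},$$

$$\text{pencils:}\quad\lessapprox\frac{M\cdot M^{9/5}}{M^{3-6\eta}}\,M^{2\eta}=M^{-1/5+8\eta}.$$

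*Step 4: the exceptional set.* Let $\Omega_j$ be the set of $g\in\Omega$ for which $T(g)$ is not thin. If $|g-g'|\le\delta$, then $K(g,L)\subset K(g',2L)$. Lemma 3 concerns $K(\cdot,2L)$, so the bounds of Step 3 apply to the whole $\delta$-neighbourhood of $\Omega_j$.

Summing over $\alpha$, we see that $\Omega_j$ is covered by $\lessapprox\delta^{-29/10-4\eta}$ balls of radius $\delta$. Hence $\limsup_j\Omega_j$ has Hausdorff dimension at most $29/10+4\eta+C\varepsilon$.

By (7), this set contains every $g\in\Omega$ at which $E_j=O(M^{3/2-N})$ fails for some $\mathcal P$. The latter set does not depend on $\eta$ or $\varepsilon$, so its dimension is at most $29/10$. A countable union over $N$ and $\Omega$ completes the proof. ∎

In particular, for $g\notin X$ the accumulated error $\sum_jF_j*(S^\star_{1,j}-\mathcal P_j)$ is a $C^\infty$ function.

## 4. Equivalent Dictionaries that Fail

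We now keep $\Psi_1=\Phi_1$ and change only the curvelets. By (2), (3) and Proposition 3, every equivalent dictionary satisfies

$$J(0)-J(h)\ge G>0\ \text{ for some }h\quad\Longrightarrow\quad E_j\gtrsim G^2/M^2.\tag{8}$$

### 4.1 An All-Pass Filter

Wave propagation has a sparse curvelet matrix [7], and it focuses a circle onto its centre. We use it as the delay in the all-pass reverberator of Schroeder and Logan [10].

**Theorem 2.** FAILURE FOR FILTERED CURVELETS. *There is a Fourier multiplier $U$, with a smooth radial symbol of modulus one, such that $\Psi_2=(U^*\gamma_\mu)$ is equivalent to $\Phi_2$, and such that for every circle of radius one and every $\mathcal P$,*

$$E_j\gtrsim2^{j/2}\quad\text{for all large }j .$$

This frame has the same Gram matrix as the curvelets, and its elements have the same Fourier moduli.

*Proof.* Let $z(\xi)$ be smooth, radial and unimodular, with $z(\xi)=e^{i(|\xi|-\pi/4)}$ for $|\xi|\ge1$. Let $Z$ be the corresponding multiplier. For a large integer $H$, put $a=1-1/H$ and $U=u(Z)$, where

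$$u(z)=\frac{z-a}{1-az}=-a+(1-a^2)\sum_{n\ge1}a^{n-1}z^n .$$

Since $U$ is unitary, $\Psi_2$ is a Parseval frame.

On a wedge with axis $e$, the function $|\xi|-e\cdot\xi$ has bounded derivatives after rescaling. By (S), the $p$-norm of the curvelet matrix of $Z^n$ grows at most polynomially in $|n|$. The coefficients of $u$ decay geometrically, so $\Psi_2$ is equivalent to $\Phi_2$.

The remaining estimates are invariant under translation, so we centre the circle at the origin. Their constants are independent of $H$, once $j$ is large in terms of $H$.

Define the filtered point singularity $q$ by $\hat q=\sqrt{2\pi}\,|\xi|^{-1/2}W(2^{-j}|\xi|)$. Since $\hat{\mathcal C}=2\pi J_0(|\xi|)$, the asymptotic expansion of the Bessel function $J_0$ and (S) give

$$\mathcal C_j=(Z+Z^{-1})q+q',\qquad\|\Phi_2^Tq'\|_1\lesssim\delta M^{3/2},\qquad\|\Phi_2^TZ^nq\|_1\lesssim(1+|n|)^2M^{3/2}.$$

*The circle together with a point is cheap.* We have $u(z)(z+z^{-1}-2)=z^{-1}(1-z)^2u(z)$. The Taylor coefficients of $(1-z)^2u(z)$ are $O(1)$ for $n\le2$. For $n\ge3$ they equal $(1-a^2)(1-a)^2a^{n-3}$. As $H^{-3}\sum_nn^2a^n=O(1)$, we get

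$$\|\Psi_2^T(\mathcal C_j-2q)\|_1\lesssim M^{3/2}.\tag{9}$$

*The circle alone is expensive.* Let $V=\sum_{n=H}^{2H}Z^nq$. For $H\le n\le2H$, the coefficient of $z^n$ in $u(z)(z+z^{-1})$ is positive and $\gtrsim1/H$. Moreover, $\|q\|_2^2\asymp M^2$, and $\langle Z^nq,Z^mq\rangle=o(M^2)$ for $n\ne m$ by the Riemann–Lebesgue lemma. Dominated convergence gives

$$|\langle U\mathcal C_j,V\rangle|\gtrsim M^2 .$$

In polar coordinates,

$$Z^nq(x)=c\int_0^\infty e^{in(t-\pi/4)}\,t^{1/2}\,W(2^{-j}t)\,J_0(t|x|)\,dt .$$

For $|x|\ge1$, the expansion of $J_0$ and integration by parts yield

$$|Z^nq(x)|\lesssim|x|^{-1/2}M^2\big(1+M^2\big||x|-n\big|\big)^{-2}.$$

For $|x|\le1$ and $n\ge2$, the phase $n|\xi|+x\cdot\xi$ has radial derivative at least one, so $Z^nq(x)=O(M^{-10})$. It follows that $\|V\|_\infty\lesssim H^{-1/2}M^2$.

At the relevant scales $\|\gamma_\mu\|_{L^1}\lesssim M^{-3/2}$, and so $\|\Phi_2^TV\|_\infty\lesssim H^{-1/2}M^{1/2}$. By Parseval's identity,

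$$\|\Psi_2^T\mathcal C_j\|_1\ge\frac{|\langle U\mathcal C_j,V\rangle|}{\|\Phi_2^TV\|_\infty}\gtrsim H^{1/2}M^{3/2}.\tag{10}$$

Finally, $\|\Phi_1^Tq\|_1\lesssim M$. For a sufficiently large fixed $H$, (9) and (10) give $J(0)-J(-2q)\ge M^{3/2}$. Now apply (8). ∎

Thus translations and rotations cannot replace the dilations in Theorem 1, and its exceptional set can contain a plane.

### 4.2 Flat Points

Fix a unit vector $e$ and lengths $\rho=\rho_j\in[M^{-1/2},1]$. A *pattern* at scale $j$ is a set $A$ of $\gtrsim\rho M$ curvelets, together with numbers $(\alpha_\mu)_{\mu\in A}$ of modulus $\asymp M^{1/2}$. The curvelets must have scale within one of $j$, and normals within $\pi/8$ of $\pm e$. We say that $\mathcal C_j$ *matches* the pattern if

$$|\langle\mathcal C_j,\gamma_\mu\rangle-\alpha_\mu|\le|\alpha_\mu|/4\qquad(\mu\in A).$$

**Lemma 4.** *Suppose that countably many patterns are given at each large scale, with uniform constants, and that each curvelet belongs to at most $D$ patterns. Then there is a frame $\Psi_2$ equivalent to $\Phi_2$ with the following property. For every image and all large $j$, if $\mathcal C_j$ matches a pattern at scale $j$, then $E_j\gtrsim\rho^2M$.*

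*Proof.* Take $e$ vertical. Let $\chi\ne0$ be a smooth bump supported in $[1,3/2]\times[-1/4,1/4]$, and define

$$\hat s(\xi)=M^{-1}\chi\big(\xi_1/M^2,\ \xi_2/(\rho M^2)\big).$$

Every translate of $s$ is orthogonal to all curvelets in all patterns. Its spectrum meets $O(\rho M)$ wedges. By (S), and since $\|s\|_{L^1}\lesssim M^{-1}$, every translate satisfies

$$\|\Phi_2^Ts\|_\infty\lesssim M^{1/2},\qquad\|\Phi_2^Ts\|_1\lesssim\rho M^{3/2},\qquad\|\Phi_1^Ts\|_1\lesssim M\le\rho M^{3/2}.\tag{11}$$

Also $\|s\|_2^2\asymp\rho M^2$. Together with (11), this forces $\gtrsim\rho M$ curvelet coefficients to have modulus $\asymp M^{1/2}$. We shrink the patterns, keeping $\gtrsim\rho M$ members in each, so that none has more members than this.

*Partners.* Enumerate the patterns of all scales as $A_1,A_2,\dots$. For each $k$, choose a translate $s_k$ of the function $s$ of the appropriate scale. Choose also a set $A_k'$ of $|A_k|$ curvelets on which $s_k$ has coefficients of modulus $\asymp M^{1/2}$.

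Choosing the translations successively and far enough away, we can arrange three things. The sets $A_k'$ are pairwise disjoint. Their centres are at distance at least $2^j$ from the origin, where $j$ is the scale of $A_k$. Finally,

$$\sum_{l\ne k}\sum_{\nu\in A_l'}|\langle s_k,\gamma_\nu\rangle|\le1\quad\text{for all }k.\tag{12}$$

*The frame.* Join $A_k$ to $A_k'$ by a perfect matching. All these edges form a graph on the curvelets of degree at most $D$. For an edge $(\mu,\nu)\in A_k\times A_k'$, put $\alpha=\alpha_\mu$ and $\beta=\langle s_k,\gamma_\nu\rangle$. For a sequence $c$, define

$$p_{\mu\nu}(c)=\frac{\beta c_\mu-\alpha c_\nu}{\sqrt{|\alpha|^2+|\beta|^2}},\qquad q_{\mu\nu}(c)=\frac{\bar\alpha c_\mu+\bar\beta c_\nu}{\sqrt{|\alpha|^2+|\beta|^2}}.$$

Then $|p_{\mu\nu}|^2+|q_{\mu\nu}|^2=|c_\mu|^2+|c_\nu|^2$. For an integer $\Lambda\ge1$, let $\mathcal Bc$ be the sequence consisting of

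- $\Lambda^2$ copies of $p_{\mu\nu}(c)/(\Lambda\sqrt D)$ for each edge;
- one copy of $q_{\mu\nu}(c)/\sqrt D$ for each edge;
- $(1-\deg(\mu)/D)^{1/2}c_\mu$ for each curvelet.

The matrix $\mathcal B$ is an isometry, so $\Psi_2^T=\mathcal B\Phi_2^T$ defines a Parseval frame. Each row and column of $\mathcal B$ has boundedly many nonzero entries. Each frame element combines at most two curvelets of comparable scales. Hence $\Psi_2$ is equivalent to $\Phi_2$. Moreover,

$$\|\Psi_2^Tf\|_1=\frac\Lambda{\sqrt D}\sum_{\text{edges}}|p_{\mu\nu}(\Phi_2^Tf)|+\mathcal N(f),$$

where $\mathcal N$ is a seminorm independent of $\Lambda$, with $\mathcal N(f)\lesssim\|\Phi_2^Tf\|_1$.

*The gain.* Suppose that $\mathcal C_j$ matches $A_k$, and let $c=\Phi_2^T\mathcal C_j$. On an edge of this pattern, $c_\mu=\alpha(1+\zeta)$ with $|\zeta|\le1/4$, while $c_\nu=o(1)$.

Adding $s_k$ leaves $c_\mu$ unchanged and adds $\beta$ to $c_\nu$. The numerator of $p_{\mu\nu}$ thus changes from $\alpha\beta(1+\zeta+o(1))$ to $\alpha\beta(\zeta+o(1))$. So $|p_{\mu\nu}|$ decreases by $\gtrsim M^{1/2}$ on each of $\gtrsim\rho M$ edges. By (12), the total change on all other edges is at most one.

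Using (11) for $\mathcal N$ and for the wavelet term, we obtain

$$J(0)-J(s_k)\ge(c_0\Lambda-C_0)\,\rho M^{3/2},$$

with $c_0,C_0>0$ independent of $\Lambda$ and of the image. Fix $\Lambda$ large and apply (8). ∎

**Theorem 3.** FAILURE AT PRESCRIBED PLACEMENTS AND AT FLAT POINTS. *In each of the following cases there is a frame $\Psi_2$ equivalent to $\Phi_2$ for which the stated bound holds for every $\mathcal P$ and all large $j$.*

*(a) For any $\Gamma$ and any one prescribed placement: $E_j\gtrsim2^{j/2}$ at that placement.*

*(b) If the curvature of $\Gamma$ and its derivative have a common zero: $E_j\gtrsim1$ at every placement with $r\ge1$.*

*(c) If $\Gamma$ contains a line segment: $E_j\gtrsim2^{j/2}$ at every placement with $r\ge1$.*

*Proof.* We first locate large coefficients. Let $\mathcal L$ be arc length on a line or on a fixed $\Gamma_g$, and let $x$ lie on its support. Rescaling about $x$ shows that $(F_j*\mathcal L)(x)=M^2(c+o(1))$, where $c>0$ because $\int W>0$.

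Expand $F_j*\mathcal L$ in curvelets and evaluate at $x$. For a line, pass to the limit from smooth truncations. By Lemma 1 and (1), the terms are dominated by

$$M^2\sum_{s\in\Sigma}(1+d_g(\mu,s))^{-N}(1+|x|_\mu)^{-N}.$$

There are $O(t^4)$ pairs $(\mu,s)$ with $d_g(\mu,s)+|x|_\mu\le t$. For a large constant $t$, the $O(1)$ curvelets in these pairs must therefore supply half of the value. One of them, which we call $\mu(x)$, has a coefficient of modulus $\asymp M^{1/2}$.

Its centre is within $O(1/M)$ of $x$, and its normal is within $O(1/M)$ of the normal at $x$. For a line, its centre is also within $O(\delta)$ of the line. Points spaced $C/M$ apart, with $C$ large, give distinct curvelets.

*(a)* Take $\rho=1$ and a short arc of $\Gamma_g$, and let $e$ be a normal to this arc. At each scale use a single pattern. It consists of the curvelets $\mu(x)$ for points $x$ spaced $C/M$ apart on the arc, with $\alpha_\mu=\langle\mathcal C_j,\gamma_\mu\rangle$. Lemma 4 applies.

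*(b), (c)* In case (b), take $\rho=M^{-1/2}=\delta^{1/4}$ and let $x^0$ be the flat point of $\Gamma_g$. In case (c), take $\rho=1$ and let $x^0$ be the midpoint of the segment. The normal $e$ at $x^0$ does not depend on $g$, and we take it vertical.

Let $\sigma>0$ be a small constant. For each $(t,y)\in\sigma\rho\mathbf Z\times\sigma\delta\mathbf Z$, let $\mathcal L^y$ be arc length on the horizontal line at height $y$. Form a pattern from the curvelets $\mu(x)$ for this line, with $x$ spaced $C/M$ apart on $[t,t+\sigma\rho]\times\{y\}$. Set $\alpha_\mu=\langle F_j*\mathcal L^y,\gamma_\mu\rangle$. Each pattern has $\gtrsim\sigma\rho M$ members, and each curvelet belongs to $O(1/\sigma)$ patterns.

Now let $r\ge1$. Choose the pattern with $t\le x_1^0\le t+\sigma\rho$ and $|y-x_2^0|\le\sigma\delta$. In a disc about $x^0$ of radius independent of $g$, the curve $\Gamma_g$ is a graph. It deviates from its tangent by at most $C|x_1-x_1^0|^4$ in case (b), and not at all in case (c). For $|x_1-x_1^0|\le3\sigma\rho$, it therefore stays within $O(\sigma\delta)$ of height $y$ and has slope $o(1)$.

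For $\mu$ in the pattern, compare the integrals of $F_j*\gamma_\mu$ over $\Gamma_g$ and over the line. By the gradient bound in (1), the parts just described differ by $O(\sigma M^{1/2})+o(M^{1/2})$. The constant in the first term is independent of $\sigma$ and $g$. The remaining parts lie at distance at least $\sigma\rho$ from $x_\mu$, and are negligible because $\rho M\ge M^{1/2}$.

For small $\sigma$, then, $\mathcal C_j$ matches this pattern at all large scales. Lemma 4 gives $E_j\gtrsim\rho^2M$, which is $1$ in case (b) and $M$ in case (c). ∎

Theorems 1 and 3(b) combine to give a characterization.

**Corollary.** *For a smooth simple closed curve $\Gamma$, the following are equivalent.*

1. *The curvature of $\Gamma$ has only simple zeros, or none.*
2. *For every equivalent dictionary and every $\mathcal P$, $E_j\to0$ at almost every placement.*
3. *For every equivalent dictionary and every $\mathcal P$, at almost every placement $E_j=O(2^{-Nj})$ for all $N$.*

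## 5. Conclusion

Sparsity equivalence alone guarantees separation for no individual image of the model. Even a fixed radial filter can make a circle with a spurious central point cheaper than the circle itself.

An equivalent frame can, however, couple each curvelet significantly to only a few others. If the curvature has only simple zeros, this is too little to disturb more than a null set of translated and dilated copies. A degenerate zero changes the picture, because all copies then share essentially the same straight pieces of length $2^{-j/4}$.

Two questions remain open. The largest possible dimension of the exceptional set in Theorem 1 lies between $2$ and $29/10$. Also, the Corollary concerns the absolute error. For curves with degenerate zeros of curvature but no straight segment, we have not determined when the relative error tends to zero almost everywhere.
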